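\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of a Queue-Size Bound for\\ Uniformly Loaded Input-Queued Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an initially empty $n\times n$ input-queued switch whose queues
receive independent Bernoulli arrivals at a common, known rate $\rho/n$. Shah,
Tsitsiklis, and Zhong proved that if $1-\rho\le 1/n$, then some policy keeps the
expected total queue size within
$O\big(n^{1.5}(1-\rho)^{-1}\log(1/(1-\rho))\big)$. We give a short proof of their
theorem by establishing the stronger bound $8n/(1-\rho)+525\,n^2\log n$, which
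holds at all times, for all $n\ge2$ and $\rho\in(0,1)$. Our policy offers service
that copies the fluctuations of the recent arrivals, with their row and column
averages removed. One application of Kingman's bound to a single queue then
gives the result.
\end{abstract}

\section{Introduction}\label{sec:intro}

An input-queued switch holds one queue for each pair of an input port and an
output port, and the queues that it serves in a time slot must form a matching.
It is a standard model of a packet router, and a basic example of a stochastic
processing network \cite{Harrison}. The conditions for its stability are well
known. The smallest achievable queue sizes are harder to determine.

Let $n$ be the number of input ports, let $\rho$ be the load, and write
$f=1/(1-\rho)$. Shah, Tsitsiklis, and Zhong \cite{STZ11} observed that under
uniform, heavy traffic no policy can keep the expected total queue size below
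order $nf$, and they conjectured that this order is attainable up to logarithmic
factors. In \cite{STZ16}, they proved an upper bound of $O(n^{1.5}f\log f)$ for
uniform arrival rates and $f\ge n$. Weng and Srikant \cite{WS} later lowered the
exponent $1.5$ to $1.25$. Xu and Zhong \cite{XZ} obtained a bound with a higher
power of $f$ and a lower power of $n$, and Ameen and Wang \cite{AW} recently
brought that power of $f$ arbitrarily close to one. The order $nf$ itself was
attained for $f\ge n^2$ by Shah, Walton, and Zhong \cite{SWZ}; for still larger
$f$, Maguluri and Srikant \cite{MS} showed that the maximum weight policy
attains it too.

The purpose of this paper is to give a simple proof of the theorem of
\cite{STZ16}. In the same model, our argument yields the bound
$O(nf+n^2\log n)$. This is within a factor $O(\log n)$ of the lower bound when
$f\ge n$, and within a constant factor when $f\ge n\log n$.
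Table~\ref{tab:bounds} compares it with earlier results.

\begin{table}[ht]
\centering
\caption{Upper bounds on the expected total queue size, for uniform arrival
rates and $f=1/(1-\rho)\ge n$.}
\label{tab:bounds}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Scaling & References\\
\hline
$O(nf^2\log n)$ & \cite{NMC}\\
$O(nf+n^3)$ & \cite{SWZ}\\
$O(n^{1.5}f\log f)$ & \cite{STZ16}\\
$O(nf^{4/3}\log f)$ & \cite{XZ}\\
$O(n^{1.25}f\log f)$ & \cite{WS}\\
$O(nf^{1+\delta})$, for any fixed $\delta>0$ & \cite{AW}\\
$O(nf+n^2\log n)$ & this work\\
\hline
\end{tabular}
\end{table}

The policies in \cite{STZ16,XZ,WS,AW} refine the batching policy of Neely,
Modiano, and Cheng \cite{NMC}, which uses batches so long that a port is
unlikely to be overloaded by any one of them. In \cite{STZ16}, service begins
while the batch is still arriving and runs through three phases. The analysis
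shows that, with high probability, no queue runs empty and no port is
overloaded, and it then controls a separate backlog that forms when either
property fails. The proofs in \cite{XZ,AW} also require large regular subgraphs
of random multigraphs.

We take a different route and reduce the variance seen by each queue. Suppose
that a queue is offered $h$ units of service in each frame of $nh$ slots. Its net
input per frame has mean $-h/f$ and variance of order $h$, so Kingman's bound
gives a queue size of order $f$. The variance would vanish if the service could
copy the fluctuations of the arrivals, one frame later. The port constraints do
not allow an exact copy, but they concern only row and column sums. We therefore
copy the fluctuations after subtracting their row and column averages. The queue
is then exposed only to these averages, whose variance is of order $h/n$, and
the term $f$ becomes $f/n$. A truncation keeps the service amounts positive, and
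a rounding step makes them integers.

The resulting policy has a single phase and is feasible on every sample path.
Its analysis needs no union bound, no exceptional event, no backlog, and no
separate treatment of small $n$. Nor does it need to show that queues stay
nonempty. The only estimate specific to the policy is the variance bound of
Lemma~\ref{lem:var}.

Several ingredients come from earlier work. Decomposing a frame's service into
matchings is as in \cite{NMC,STZ16}, and Kingman's bound is applied in
\cite{STZ16} to the backlog. The splitting of a matrix into a row-plus-column
part and an orthogonal remainder underlies the heavy-traffic analyses in
\cite{MS,MBS}. There it is applied to the queue sizes in order to study the
maximum weight policy; here it is applied to the arrivals in order to define a
policy. Following a fractional schedule with bounded lag is also a known idea
\cite{TGT,SWZ}, as is the quantization of a rate matrix \cite{KGR}. Like the
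policy of \cite{STZ16}, ours assumes that the arrival rates are equal and known.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:main} contain the model and the results.
Section~\ref{sec:prelim} recalls three classical facts, with their proofs. The
policy is defined in Section~\ref{sec:policy} and analyzed in
Section~\ref{sec:analysis}. Section~\ref{sec:discussion} comments on the limits
of the argument.

\section{Input-queued switch model}\label{sec:model}

We use the model of \cite{STZ16}. There are $n^2$ queues, indexed by the pairs
$(i,j)\in\{1,\dots,n\}^2$, and time slots are indexed by $\tau=1,2,\dots$. At the
end of slot $\tau$, queue $(i,j)$ receives $\alpha_{i,j}(\tau)\in\{0,1\}$ packets.
These random variables are independent over all $i$, $j$, and $\tau$, and have
mean $\rho/n$, where $\rho<1$.

A \emph{schedule} is a matrix in $\{0,1\}^{n\times n}$ with at most one $1$ in each
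row and each column. At the beginning of slot $\tau$, a \emph{policy} selects a
schedule $\sigma(\tau)$ as a function of the past, and we say that queue $(i,j)$ is
\emph{offered} $\sigma_{i,j}(\tau)$ units of service. Service offered to an empty
queue is lost. Thus the queue sizes at the beginning of each slot satisfy
\[
Q_{i,j}(1)=0,\qquad
Q_{i,j}(\tau+1)=\big(Q_{i,j}(\tau)-\sigma_{i,j}(\tau)\big)^+ +\alpha_{i,j}(\tau),
\]
where $x^+=\max\{x,0\}$. The order of service within a queue does not affect its
size, and we take it to be first-come first-served. A \emph{line} of a matrix is
a row or a column. Logarithms are natural.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\rho\in(0,1)$, and consider an initially empty $n\times n$ switch
with independent Bernoulli arrivals of rate $\rho/n$ at every queue. There is a
policy, depending on $n$ and $\rho$, under which
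\[
\sum_{i,j=1}^n\E[Q_{i,j}(\tau)]\le\frac{8n}{1-\rho}+525\,n^2\log n,
\qquad\text{for all }\tau.
\]
\end{theorem}

The main theorem of \cite{STZ16} follows, with a factor of $\sqrt n$ to spare.

\begin{corollary}\label{cor:main}
In the same model, let $n\ge1$ and $\rho=1-1/f_n$, where $f_n\ge n$. There is a
policy under which
\[
\sum_{i,j=1}^n\E[Q_{i,j}(\tau)]\le 540\,nf_n\log f_n\le 540\,n^{1.5}f_n\log f_n,
\qquad\text{for all }\tau.
\]
\end{corollary}

\begin{proof}
For $n\ge2$, apply Theorem~\ref{thm:main} and use $8\le 15\log f_n$ and
$n\log n\le f_n\log f_n$. For $n=1$, serve the only queue in every slot; its
expected size is then at most $\rho=1-1/f_1\le\log f_1$.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Kingman Bound.}
We use the following finite-time form of the bound in \cite{Kingman}. Empty sums
are zero.

\begin{theorem}\label{thm:kingman}
Let $X_1,X_2,\dots$ be i.i.d., with mean $-\mu<0$ and finite variance $v$. For
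$k\ge0$, let $W_k=\max_{0\le m\le k}\sum_{\ell=m+1}^kX_\ell$. Then
$\E[W_k]\le v/(2\mu)+\mu/2$.
\end{theorem}

\begin{proof}
By reversing the order of the summands, $W_k$ has the same law as
$\max_{0\le m\le k}\sum_{\ell=1}^mX_\ell$, which is nonnegative and nondecreasing
in $k$. Also, $W_{k+1}=(W_k+X_{k+1})^+$, and $X_{k+1}$ is independent of $W_k$.
Hence
\[
\E[W_k^2]\le\E[W_{k+1}^2]\le\E[(W_k+X_{k+1})^2]
=\E[W_k^2]-2\mu\,\E[W_k]+v+\mu^2 .
\]
Cancel the finite term $\E[W_k^2]$ and rearrange.
\end{proof}

\paragraph{Matrix Rounding.}
The next fact is a standard consequence of the integrality of network flows; see
Bacharach \cite{Bacharach}.

\begin{theorem}\label{thm:round}
If a real matrix has integer line sums, then each entry $x$ can be replaced by
$\lfloor x\rfloor$ or $\lceil x\rceil$ in such a way that no line sum changes.
\end{theorem}

\begin{proof}
View the non-integer entries as the edges of a bipartite graph on the rows and
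columns. No vertex has degree one, so if there is an edge, there is a cycle,
necessarily of even length. Alternately add and subtract $t$ along this cycle,
raising $t$ from zero until one of its entries first becomes an integer. This
preserves the line sums and moves no entry past an integer. Repeat until no edge
is left.
\end{proof}

\paragraph{Decomposition into Schedules.}
The last fact is due to K\H{o}nig \cite{Konig}.

\begin{theorem}\label{thm:konig}
A nonnegative integer $n\times n$ matrix whose line sums all equal $b$ is a sum of
$b$ permutation matrices.
\end{theorem}

\begin{proof}
Let $b\ge1$. The entries in any $r$ rows sum to $rb$, so the positive ones occupy
at least $r$ columns. By Hall's marriage theorem, some permutation matrix is
supported on the positive entries. Subtract it and use induction on $b$.
\end{proof}

\section{Policy Description}\label{sec:policy}

Let $n\ge 2$, and set
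\[
a=\lceil40\log n\rceil,\qquad h=5a,\qquad b=nh .
\]
For $k\ge1$, the $k$th \emph{frame} consists of slots $(k-1)b+1,\dots,kb$. Let
$A^k_{i,j}$ be the number of arrivals to queue $(i,j)$ in this frame. These
variables are independent over $i$, $j$, and $k$. Each is binomial with
parameters $b$ and $\rho/n$, so it has mean $\rho h$ and variance at most $h$.

The switch idles during the first frame. At the end of frame $k$, the policy
prepares frame $k+1$ as follows.

\begin{enumerate}
\item \emph{Set a target.} Let $Y^k_{i,j}$ be the point of $[-a,a]$ closest to
$A^k_{i,j}-\rho h$. Write $Y^k_{i,\bullet}$, $Y^k_{\bullet,j}$, and
$Y^k_{\bullet,\bullet}$ for the averages of the matrix $Y^k$ over row $i$, over
column $j$, and over all entries. The target service matrix $S^k$ is
\begin{equation}\label{eq:target}
S^k_{i,j}=h+Y^k_{i,j}-Y^k_{i,\bullet}-Y^k_{\bullet,j}+Y^k_{\bullet,\bullet}.
\end{equation}
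When \eqref{eq:target} is summed over $i$ or over $j$, the terms involving $Y^k$
cancel. Hence every line sum of $S^k$ equals $b$.

\item \emph{Round the cumulative target.} The matrix $S^1+\dots+S^k$ has line
sums $kb$. Let $M^k$ be a rounding of it as in Theorem~\ref{thm:round}, chosen by
any fixed rule. Put $D^k=M^k-M^{k-1}$, where $M^0=0$.

\item \emph{Serve.} Write $D^k$ as a sum of $b$ permutation matrices, and use
these as the schedules in the $b$ slots of frame $k+1$.
\end{enumerate}

In this way, queue $(i,j)$ is offered $D^k_{i,j}$ units of service during frame
$k+1$. The next lemma shows that step~3 is always possible, and that rounding
errors do not accumulate.

\begin{lemma}\label{lem:feasible}
On every sample path, each $D^k$ is a sum of $b$ permutation matrices, and
\begin{equation}\label{eq:lag}
\sum_{\ell=m+1}^kD^\ell_{i,j}\ \ge\ \sum_{\ell=m+1}^kS^\ell_{i,j}-2,
\qquad\text{for all $i,j$ and }0\le m\le k.
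\end{equation}
\end{lemma}

\begin{proof}
The left-hand side of \eqref{eq:lag} equals $M^k_{i,j}-M^m_{i,j}$, and each of
these two terms is within $1$ of the cumulative target that it rounds. This
proves \eqref{eq:lag}. Each of the last four terms in \eqref{eq:target} lies in
$[-a,a]$, so $S^k_{i,j}\ge h-4a=a\ge2$. Taking $m=k-1$ in \eqref{eq:lag} now gives
$D^k_{i,j}\ge0$. Since $D^k$ is an integer matrix with line sums $kb-(k-1)b=b$,
Theorem~\ref{thm:konig} applies.
\end{proof}

\section{Policy Analysis}\label{sec:analysis}

Fix one queue $(i,j)$, and let
\[
X_k=A^k_{i,j}-S^k_{i,j}.
\]
The target $S^k$ is a fixed function of the arrivals in frame $k$ alone, so
$X_1,X_2,\dots$ are i.i.d. We first estimate their mean and variance, and then
compare the queue with the random walk that has these increments.

\subsection{The net input in one frame}

\begin{lemma}\label{lem:var}
We have $\E[X_k]=-(1-\rho)h$ and $\Var(X_k)\le16h/n$.
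\end{lemma}

\begin{proof}
We omit the index $k$. The entries of $Y$ are i.i.d., so $Y_{i,j}$ and the three
averages in \eqref{eq:target} have the same mean. Hence $\E[S_{i,j}]=h$, which
gives the first claim.

Let $Z=A_{i,j}-\rho h-Y_{i,j}$ be the truncation error. Then
\[
X=-(1-\rho)h+Y_{i,\bullet}+Y_{\bullet,j}-Y_{\bullet,\bullet}+Z .
\]
By the triangle inequality for standard deviations, it suffices to show that
each of the four random terms has variance at most $h/n$. Since
$|Y_{i,j}|\le|A_{i,j}-\rho h|$, we have
$\Var(Y_{i,j})\le\E[Y_{i,j}^2]\le\Var(A_{i,j})\le h$. Each of the three averages
involves at least $n$ independent entries, so its variance is at most $h/n$.

It remains to consider $Z$, for which $|Z|=(|A_{i,j}-\rho h|-a)^+$. For
$|\theta|\le1$,
\[
\E\big[e^{\theta(A_{i,j}-\rho h)}\big]
=e^{-\theta\rho h}\Big(1+\frac{\rho}{n}(e^\theta-1)\Big)^{b}
\le e^{\rho h(e^\theta-1-\theta)}\le e^{h\theta^2}.
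\]
We use this with $\theta=\pm1/10$, together with the inequality
$(x^+)^2\le100\,e^{x/10}$, which holds for all real $x$. This gives
\[
\E[Z^2]\le100\,e^{-a/10}\,\E\big[e^{|A_{i,j}-\rho h|/10}\big]
\le200\,e^{-a/10+h/100}=200\,e^{-a/20}\le\frac{200}{n^2}\le\frac hn ,
\]
where the last step uses $n\ge2$ and $h\ge200\log2>100$.
\end{proof}

\subsection{Queue size analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge0$, let $L_k$ be the number of packets that arrive to queue $(i,j)$ in
the first $k$ frames and are still there at the end of frame $k+1$. Thus $L_0=0$.
For $k\ge1$, the queue holds at most $L_{k-1}+A^k_{i,j}$ packets at the beginning
of frame $k+1$. These packets are first in line for the $D^k_{i,j}$ units of
service offered in that frame, so
\[
L_k\le\big(L_{k-1}+A^k_{i,j}-D^k_{i,j}\big)^+ .
\]
Iterating this inequality and then using \eqref{eq:lag}, we obtain
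\[
L_k\le\max_{0\le m\le k}\sum_{\ell=m+1}^k\big(A^\ell_{i,j}-D^\ell_{i,j}\big)
\le2+\max_{0\le m\le k}\sum_{\ell=m+1}^kX_\ell .
\]
By Theorem~\ref{thm:kingman} and Lemma~\ref{lem:var},
\[
\E[L_k]\le2+\frac{16h/n}{2(1-\rho)h}+\frac{(1-\rho)h}{2}
\le\frac{8}{n(1-\rho)}+\frac h2+2 .
\]

If slot $\tau$ lies in frame $k\ge2$, then
$Q_{i,j}(\tau)\le L_{k-2}+A^{k-1}_{i,j}+A^k_{i,j}$. If it lies in the first frame,
then $Q_{i,j}(\tau)\le A^1_{i,j}$. In both cases,
\[
\E[Q_{i,j}(\tau)]\le\frac{8}{n(1-\rho)}+\frac{5h}{2}+2
\le\frac{8}{n(1-\rho)}+525\log n ,
\]
because $5h/2+2\le500\log n+14.5$ and $14.5\le25\log2$. Summing over the $n^2$
queues completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

The two terms in Theorem~\ref{thm:main} have separate origins. The term
$n/(1-\rho)$ comes from the fluctuations of the total arrivals at each port, which
no policy can remove. The term $n^2\log n$ comes from the frame length. A frame
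must bring order $\log n$ packets to each queue so that the truncation error is
as small as the row and column averages. In contrast with the batch length in
\cite{STZ16}, the frame length does not depend on $\rho$, because a frame is never
required to clear the arrivals of the preceding one.

When $1/(1-\rho)$ is much smaller than $n$, the second term dominates, and our
bound does not give the conjectured scaling. For example, if
$1/(1-\rho)=n^{\gamma}$ with $0<\gamma<1$, the bound of \cite{AW} is better.
Uniformity of the arrival rates also matters: it gives every queue the same
baseline service $h$, large enough to absorb an equal share of the corrections
for its row and its column. We make no claim for general arrival rates.

\end{document}
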